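# Decentralized Gradient Descent and Diffusion: a Short Proof of the Contraction Mapping Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Larsson and Michelusi showed that, for strongly convex and smooth objectives, decentralized gradient descent (DGD) and diffusion contract to a fixed point whose distance from the optimum is at most proportional to the step size. Most of the work in their proof goes into bounding this distance. We replace that work with two short arguments, each covering both algorithms. For a single local gradient update, one inner product suffices. For multiple updates, we compare the algorithm with an explicit cycle obtained by freezing the gradients at the optimum. No assumptions are added and no constants are lost: in the first case the condition number improves to its square root, and in the second an unspecified remainder becomes explicit. We also give short proofs of their mean Hessian theorem and noisy contraction theorem, so the treatment is self-contained.

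## I. Introduction

In decentralized learning and estimation, $N$ agents seek the minimizer of $F(x)=\sum_{n=1}^N f_n(x)/N$, where agent $n$ knows only $f_n$ and communicates only with its neighbors. DGD and diffusion do this by combining local gradient steps with averaging over the network.

The main result of Larsson and Michelusi [1], summarized in their Table 1, has two parts. The iterates converge geometrically to a fixed point $\hat{\mathbf x}$, and $\hat{\mathbf x}$ lies within a specified distance of the optimum $\mathbf x_*$. This paper gives a simpler proof of that result, for both algorithms and any number $T$ of local updates, and of its extension to noisy iterations.

### A. Literature on the Fixed Point of DGD

The proof in [1] writes gradient differences as products with "mean Hessian" matrices and analyzes the resulting linear systems. For $T=1$, it eliminates the consensus component using an inverse mean Hessian, and then treats DGD and diffusion separately [1, App. A]. For $T>1$, it expands products of mean Hessians in the step size, controls the remainders by induction, and combines bounds on two projections of the error [1, App. B].

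Among earlier analyses, [2] views DGD as gradient descent on a penalized objective, and does not cover diffusion or local updates. The analysis in [3] couples a descent recursion with a consensus recursion. It is more general but does not give the constants of [1]. A square-root dependence on the condition number is implicit there, so we claim no novelty for that order. The fixed point is also studied in [4], where heterogeneity and topology are measured jointly, as they are below, and in [5] for federated learning. The recent papers [6], [7] import the distance bound from [1]. We know of no earlier short proof of these bounds.

Several of our ingredients are borrowed. The contraction step and the one-step noise recursion are those of [1]. The two consequences of the fixed point equation that we use for $T=1$ appear in [1, App. A] and, for diffusion, in [6, Sec. 3]. Reference points built from gradients frozen at the optimum were used by Mishchenko, Khaled, and Richtárik [8] to analyze random reshuffling. We adapt their device to networks, where a topology-dependent shift is needed to make the points form a cycle.

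### B. Specific Technical Contributions

1. For $T=1$, a single chain of inequalities replaces [1, App. A] and gives a stronger bound.
2. For general $T$, a scalar recursion replaces [1, App. B]. It uses no matrix expansions and no splitting into consensus and disagreement.
3. The noisy concatenated contraction convergence theorem (NC³T) of [1] follows from the triangle inequality in the plane, and the mean Hessian theorem (MHT) from a standard smoothing argument.

The proofs use only Banach's fixed point theorem and elementary analysis, linear algebra, and probability. No result of [1] is assumed.

### C. Roadmap

Section II proves the tools. Section III states and proves the main theorem, and Section IV adds noise. Section V discusses tightness and extensions, and Section VI concludes.

### D. Notation and Conventions

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Furthermore, $\mathbf 1$ is the all-ones vector, $(\cdot)^\dagger$ is the Moore–Penrose pseudoinverse, $\preceq$ is the positive semidefinite order, and $a^+=\max\{a,0\}$.

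## II. Mathematical Tools

### A. Contractions and Their Cycles

Let $\phi_1,\ldots,\phi_T:\mathbb R^m\to\mathbb R^m$ be contractions with factor $c\in[0,1)$, meaning that $\|\phi_i(\mathbf y)-\phi_i(\mathbf x)\|\le c\|\mathbf y-\mathbf x\|$ for all $\mathbf x,\mathbf y$. Then $\varphi=\phi_T\circ\cdots\circ\phi_1$ is a contraction with factor $c^T$. By Banach's theorem it has a unique fixed point $\hat{\mathbf x}$, and the iteration $\mathbf x_{t+1}=\varphi(\mathbf x_t)$ satisfies

$$\|\mathbf x_t-\hat{\mathbf x}\|\le c^{Tt}\|\mathbf x_0-\hat{\mathbf x}\|.\tag{1}$$

We call the points

$$\tilde{\mathbf x}_0=\hat{\mathbf x},\qquad \tilde{\mathbf x}_{i+1}=\phi_{i+1}(\tilde{\mathbf x}_i),\quad i=0,\ldots,T-1,\tag{2}$$

the *cycle* of $\hat{\mathbf x}$. Note that $\tilde{\mathbf x}_T=\tilde{\mathbf x}_0$.

### B. Noisy Contractions

The next result is needed only in Section IV.

**Noisy Concatenated Contraction Convergence Theorem (NC³T):** Given $\mathbf x_0$, let

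$$\mathbf x_{t,0}=\mathbf x_t,\qquad \mathbf x_{t,i+1}=\phi_{i+1}(\mathbf x_{t,i})+\boldsymbol\epsilon_{t,i},\qquad \mathbf x_{t+1}=\mathbf x_{t,T}.$$

Suppose that, for some $\sigma,\omega\ge0$ with $\nu=\sqrt{c^2+\omega^2}<1$,

$$\mathsf E\{\boldsymbol\epsilon_{t,i}\mid\mathbf x_{t,i}\}=\mathbf 0,\qquad \sqrt{\mathsf E\{\|\boldsymbol\epsilon_{t,i}\|^2\mid\mathbf x_{t,i}\}}\le\sigma+\omega\|\mathbf x_{t,i}\|.\tag{3}$$

Then, with $M=\max_i\|\tilde{\mathbf x}_i\|$,

$$\sqrt{\mathsf E\{\|\mathbf x_t-\hat{\mathbf x}\|^2\}}\le\hat d+\nu^{Tt}\big(\|\mathbf x_0-\hat{\mathbf x}\|-\hat d\big)^+,\qquad \hat d=\frac{\sigma+\omega M}{\sqrt{1-c^2}-\omega}.\tag{4}$$

*Proof of the NC³T.* Let $e$ and $e'$ be the root-mean-square (RMS) values of $\|\mathbf x_{t,i}-\tilde{\mathbf x}_i\|$ and $\|\mathbf x_{t,i+1}-\tilde{\mathbf x}_{i+1}\|$. By (3) and Minkowski's inequality, the RMS value of $\|\boldsymbol\epsilon_{t,i}\|$ is at most $\sigma+\omega M+\omega e$. Also by (3), this noise is uncorrelated with $\phi_{i+1}(\mathbf x_{t,i})-\phi_{i+1}(\tilde{\mathbf x}_i)$. Therefore

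$$e'\le h(e),\qquad\text{where}\quad h(e)=\left\|\begin{bmatrix}0\\ \sigma+\omega M\end{bmatrix}+e\begin{bmatrix}c\\ \omega\end{bmatrix}\right\|.$$

The function $h$ is nondecreasing on $[0,\infty)$, and it is $\nu$-Lipschitz by the triangle inequality. Moreover $h(\hat d)=\hat d$, since $\sigma+\omega M+\omega\hat d=\sqrt{1-c^2}\,\hat d$. Hence $(e'-\hat d)^+\le\nu(e-\hat d)^+$. Applying this $Tt$ times gives (4). ∎

### C. The Mean Hessian Theorem

A differentiable $g:\mathbb R^m\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu\le L$, if for all $\mathbf x,\mathbf y$ the differences $\mathbf d=\mathbf y-\mathbf x$ and $\mathbf b=\nabla g(\mathbf y)-\nabla g(\mathbf x)$ satisfy

$$\mu\|\mathbf d\|^2\le\mathbf b^{\mathsf T}\mathbf d,\qquad\|\mathbf b\|\le L\|\mathbf d\|.\tag{5}$$

**Mean Hessian Theorem (MHT):** For such $g$ and any $\mathbf x,\mathbf y$, we have $\mathbf b=\mathbf A\mathbf d$ for some symmetric $\mathbf A$ with $\mu\mathbf I\preceq\mathbf A\preceq L\mathbf I$.

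If $g$ is a sum of functions of one coordinate each, as in Section III, a diagonal matrix of difference quotients will do: take $A_{nn}=b_n/d_n$, or $A_{nn}=\mu$ if $d_n=0$. The general case is needed only for vector-valued parameters. It is closely related to the mean value theorem for generalized Jacobians [9, Sec. 2.6], and has the following direct proof.

*Proof of the MHT.* Let $g_\delta$ be the convolution of $g$ with a smooth probability density supported in the ball of radius $\delta$ around the origin. Then $g_\delta$ is infinitely differentiable, and $\nabla g_\delta$ is an average of translates of $\nabla g$. Thus $g_\delta$ satisfies (5), and $\|\nabla g_\delta-\nabla g\|\le L\delta$ everywhere.

Letting $\mathbf y\to\mathbf x$ in (5) shows that every Hessian of $g_\delta$ lies between $\mu\mathbf I$ and $L\mathbf I$. So does $\mathbf A_\delta=\int_0^1\nabla^2g_\delta(\mathbf x+\xi\mathbf d)\,d\xi$, which satisfies $\mathbf A_\delta\mathbf d=\nabla g_\delta(\mathbf y)-\nabla g_\delta(\mathbf x)$. Take $\mathbf A$ to be any limit point of the bounded family $\mathbf A_\delta$ as $\delta\to0$. ∎

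Since $\mathbf A^2\preceq L\mathbf A$, the MHT gives the familiar cocoercivity inequality

$$\|\mathbf b\|^2\le L\,\mathbf b^{\mathsf T}\mathbf d.\tag{6}$$

## III. DGD and Diffusion

### A. The Network and the Objectives

The assumptions are those of [1]. The weight matrix $\mathbf W$ is symmetric, satisfies $\mathbf W\mathbf 1=\mathbf 1$, and has eigenvalues

$$1=\lambda_1>\lambda_2\ge\cdots\ge\lambda_N>-1.$$

Put $\mathbf G=(\mathbf I-\mathbf W)^\dagger$. Then $\mathbf G(\mathbf I-\mathbf W)=(\mathbf I-\mathbf W)\mathbf G$ is the orthogonal projection onto the vectors orthogonal to $\mathbf 1$.

Each $f_n:\mathbb R\to\mathbb R$ is differentiable, $\mu$-strongly convex, and $L$-smooth. (Section V-C covers vector-valued parameters.) The function $f(\mathbf x)=\sum_nf_n(x_n)$ then has the same properties. Let $x_*$ minimize $F$, and define

$$\kappa=L/\mu,\qquad\mathbf x_*=x_*\mathbf 1,\qquad\mathbf v=\nabla f(\mathbf x_*).$$

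We have $\mathbf W\mathbf x_*=\mathbf x_*$ and $\mathbf 1^{\mathsf T}\mathbf v=NF'(x_*)=0$.

### B. The Algorithms

With step size $\eta$ and $T\ge1$ local updates, one iteration is $\mathbf x_{t+1}=\phi_T(\cdots\phi_1(\mathbf x_t))$, where

$$\phi_i(\mathbf x)=\mathbf x-\eta\nabla f(\mathbf x)\quad(i<T),\qquad\phi_T(\mathbf x)=\mathbf W\mathbf x-\eta\mathbf Z\nabla f(\mathbf x).\tag{7}$$

The matrix $\mathbf Z$, and two constants used below, depend on the algorithm:

| | $\mathbf Z$ | $\ell$ | $\theta$ |
|---|---|---|---|
| DGD | $\mathbf I$ | $\lambda_N$ | $0$ |
| diffusion | $\mathbf W$ | $1$ | $(-\lambda_N)^+/(1-\lambda_N)$ |

In both cases $\|\mathbf Z\|=1$ and $\mathbf 1^{\mathsf T}\mathbf Z=\mathbf 1^{\mathsf T}$. The symmetric matrix $\mathbf G\mathbf Z$ has the eigenvalue $0$ and, for $n\ge2$, the eigenvalues $1/(1-\lambda_n)$ for DGD or $\lambda_n/(1-\lambda_n)$ for diffusion. Its smallest eigenvalue is therefore $-\theta$, and

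$$0\le\theta\le\min\{1/2,\ \|\mathbf G\mathbf Z\|\}.\tag{8}$$

### C. The Convergence Theorem

**Convergence Theorem for DGD and Diffusion:** Let $0<\eta<(1+\ell)/L$, and define

$$c=\max\{1-\eta\mu,\ \eta L-\ell\},\qquad K=\frac{\eta L}{1-c},\qquad\mathbf u=\mathbf G\,[(T-1)\mathbf W+\mathbf Z]\,\mathbf v.$$

**(i)** Each $\phi_i$ is a contraction with factor $c<1$. The iteration has a unique fixed point $\hat{\mathbf x}$, (1) holds, and

$$\|\mathbf x_t-\mathbf x_*\|\le c^{Tt}\|\mathbf x_0-\hat{\mathbf x}\|+\|\hat{\mathbf x}-\mathbf x_*\|.\tag{9}$$

**(ii)** For $T=1$,

$$\|\hat{\mathbf x}-\mathbf x_*\|\le\frac{\eta\sqrt\kappa}{1-\eta L\theta}\,\|\mathbf u\|.\tag{10}$$

**(iii)** For every $T\ge1$,

$$\|\hat{\mathbf x}-\mathbf x_*\|\le\eta(1+K)\|\mathbf u\|+\eta\,\frac{T-1}{2}\,(K+\eta LT)\,\|\mathbf v\|.\tag{11}$$

The denominator in (10) is positive because $\eta L<2$ and $\theta\le1/2$. In the principal regime of [1], $\eta\le(1+\ell)/(L+\mu)$, we have $c=1-\eta\mu$ and $K=\kappa$. The next three subsections prove the three parts.

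### D. Convergence to a Fixed Point

By the MHT, $\phi_i(\mathbf y)-\phi_i(\mathbf x)$ equals a matrix times $\mathbf y-\mathbf x$. For $i<T$, the matrix is $\mathbf I-\eta\mathbf A$. For $i=T$, it is $\mathbf W-\eta\mathbf A$ for DGD and $\mathbf W(\mathbf I-\eta\mathbf A)$ for diffusion.

The first two matrices are symmetric with eigenvalues in $[\ell-\eta L,\,1-\eta\mu]\subseteq[-c,c]$. The third has norm at most $\|\mathbf I-\eta\mathbf A\|\le c$, since $\|\mathbf W\|=1$. The step size condition gives $c<1$, so part (i) follows from (1) and the triangle inequality. ∎

### E. Distance to the Optimum: a Single Local Update

Let $T=1$, so that $\mathbf u=\mathbf G\mathbf Z\mathbf v$. With $\mathbf d=\hat{\mathbf x}-\mathbf x_*$ and $\mathbf b=\nabla f(\hat{\mathbf x})-\nabla f(\mathbf x_*)$, the fixed point equation reads

$$(\mathbf I-\mathbf W)\mathbf d=-\eta\mathbf Z(\mathbf b+\mathbf v).\tag{12}$$

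Multiplying by $\mathbf 1^{\mathsf T}$ shows that $\mathbf 1^{\mathsf T}\mathbf b=0$. Put $s=\sqrt{\mathbf b^{\mathsf T}\mathbf d}$. Then

$$\begin{aligned}
s^2&\overset{(a)}{=}\mathbf b^{\mathsf T}\mathbf G(\mathbf I-\mathbf W)\mathbf d
\overset{(b)}{=}-\eta\,\mathbf b^{\mathsf T}\mathbf G\mathbf Z\mathbf b-\eta\,\mathbf b^{\mathsf T}\mathbf u\\
&\overset{(c)}{\le}\eta\theta\|\mathbf b\|^2+\eta\|\mathbf b\|\|\mathbf u\|
\overset{(d)}{\le}\eta L\theta s^2+\eta\sqrt L\,s\,\|\mathbf u\|,
\end{aligned}$$

where (a) uses $\mathbf 1^{\mathsf T}\mathbf b=0$, (b) uses (12), (c) uses $\mathbf G\mathbf Z\succeq-\theta\mathbf I$ and the Cauchy–Schwarz inequality, and (d) uses (6).

Thus $(1-\eta L\theta)s\le\eta\sqrt L\|\mathbf u\|$. Since $\sqrt\mu\|\mathbf d\|\le s$ by (5), part (ii) follows. ∎

### F. Distance to the Optimum: Multiple Local Updates

If $\nabla f$ in (7) is replaced by the constant $\mathbf v$, the algorithm has the explicit cycle

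$$\mathbf z_i=\mathbf x_*-\eta(\mathbf u+i\mathbf v),\quad i=0,\ldots,T-1,\qquad\mathbf z_T=\mathbf z_0.$$

Indeed, each of the first $T-1$ steps subtracts $\eta\mathbf v$. For the last step, $[(T-1)\mathbf W+\mathbf Z]\mathbf v$ is orthogonal to $\mathbf 1$ and hence equals $(\mathbf I-\mathbf W)\mathbf u$, so

$$\mathbf W\mathbf z_{T-1}-\eta\mathbf Z\mathbf v=\mathbf x_*-\eta\mathbf W\mathbf u-\eta(\mathbf I-\mathbf W)\mathbf u=\mathbf z_0.$$

Restoring the true gradient changes each step only slightly. For $i=0,\ldots,T-1$, smoothness gives

$$\|\phi_{i+1}(\mathbf z_i)-\mathbf z_{i+1}\|\le\eta\|\nabla f(\mathbf z_i)-\nabla f(\mathbf x_*)\|\le\eta^2L(\|\mathbf u\|+i\|\mathbf v\|).$$

Let $r_i=\|\tilde{\mathbf x}_i-\mathbf z_i\|$ be the distance to the true cycle (2). By part (i) and the triangle inequality,

$$r_{i+1}\le c\,r_i+\eta^2L(\|\mathbf u\|+i\|\mathbf v\|).$$

Both cycles close, so $r_T=r_0$. Going once around gives

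$$\begin{aligned}
r_0&\le\frac{\eta^2L}{1-c^T}\sum_{i=0}^{T-1}c^{T-1-i}(\|\mathbf u\|+i\|\mathbf v\|)\\
&\overset{(a)}{\le}\eta K\|\mathbf u\|+\eta^2L\,\frac{T-1}{2}\,\frac{T}{1-c^T}\,\|\mathbf v\|\\
&\overset{(b)}{\le}\eta K\|\mathbf u\|+\eta\,\frac{T-1}{2}\,(K+\eta LT)\,\|\mathbf v\|.
\end{aligned}$$

In (a) we summed the geometric series for the $\mathbf u$ term and used $c^{T-1-i}\le1$ for the $\mathbf v$ term. In (b) we used $T/(1-c^T)\le T+1/(1-c)$, which is a rearrangement of $Tc^T\le1+c+\cdots+c^{T-1}$.

Finally, $\|\hat{\mathbf x}-\mathbf x_*\|\le r_0+\|\mathbf z_0-\mathbf x_*\|=r_0+\eta\|\mathbf u\|$, which proves part (iii). ∎

### G. Summary and Comments

We check that the theorem contains every bound in [1, Table 1].

- **Contraction.** Part (i) gives the contraction factors and step size ranges of [1], in both the lower and the upper step size regime.

- **Single update.** Let $\Lambda=1/(1-\lambda_2)$ for DGD and $\Lambda=2\|\mathbf G\mathbf W\|$ for diffusion. The bound in [1] is $\eta\kappa\Lambda\|\mathbf v\|$, under the extra condition $\eta L\Lambda\le1$ for diffusion. For DGD we have $\theta=0$. For diffusion, the extra condition and (8) give $\eta L\theta\le1/2$. In either case, (10) yields

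  $$\|\hat{\mathbf x}-\mathbf x_*\|\le\eta\sqrt\kappa\,\Lambda\|\mathbf v\|\le\eta\kappa\Lambda\|\mathbf v\|.\tag{13}$$

- **Multiple updates.** For $\eta\le(1+\ell)/(L+\mu)$, (11) yields

  $$\begin{aligned}\|\hat{\mathbf x}-\mathbf x_*\|\le{}&\eta\left[\frac{T-1}{2}\kappa+(1+\kappa)\big((T-1)\|\mathbf G\mathbf W\|+\|\mathbf G\mathbf Z\|\big)\right]\|\mathbf v\|\\&+\frac{L\|\mathbf v\|}{2}\,\eta^2T(T-1).\end{aligned}$$

  Setting $\mathbf Z=\mathbf I$ or $\mathbf Z=\mathbf W$ gives exactly the two bounds of [1, Sec. IV-G], with the $\mathcal O(\eta^2T^2)$ remainder now explicit and independent of the topology. Federated learning is the case $\mathbf Z=\mathbf W=\mathbf 1\mathbf 1^{\mathsf T}/N$, in which $\mathbf u=\mathbf 0$.

## IV. Noisy DGD and Diffusion

Suppose each step in (7) is perturbed by noise satisfying (3), with $c^2+\omega^2<1$. Let $D$ be any applicable bound on $\|\hat{\mathbf x}-\mathbf x_*\|$ from Section III. Part (i), the NC³T, and Minkowski's inequality give

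$$\sqrt{\mathsf E\{\|\mathbf x_t-\mathbf x_*\|^2\}}\le D+\hat d+\nu^{Tt}\big(\|\mathbf x_0-\mathbf x_*\|+D-\hat d\big)^+.\tag{14}$$

To bound the constant $M$ in $\hat d$, note that for $i<T$ the contraction $\phi_i$ maps $\mathbf x_*$ to $\mathbf x_*-\eta\mathbf v$. It therefore increases the distance to $\mathbf x_*$ by at most $\eta\|\mathbf v\|$, so

$$M\le\|\mathbf x_*\|+D+\eta(T-1)\|\mathbf v\|.$$

The total error bounds in [1, Table 2] are instances of (14), under the same substitutions as there:

- **Gradient sampling noise** enters multiplied by $\eta\mathbf I$ or $\eta\mathbf Z$, so $(\sigma,\omega)$ becomes $(\eta\sigma,\eta\omega)$.
- **Communication noise** is handled with a consensus step size $\gamma\in(0,1]$. Then $\mathbf W$ becomes $(1-\gamma)\mathbf I+\gamma\mathbf W$ throughout, and $(\sigma,\omega)$ becomes $(\gamma\sigma,\gamma\omega)$.

## V. Additional Discussion and Extensions

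### A. Tightness of the Bounds

Let $T=1$. As observed in [1], the factor $c$ cannot be improved. With $f_n(x)=\mu x^2/2$, one iteration multiplies $\mathbf 1$ by $1-\eta\mu$. With $f_n(x)=Lx^2/2$, it multiplies an eigenvector of $\mathbf W$ with eigenvalue $\ell$ by $\ell-\eta L$.

For DGD, the factor $\sqrt\kappa$ in (10) is tight to within a factor of two. Take $\mu=1$ and $L=\kappa=N-1$, and let

$$\mathbf A=\operatorname{diag}(\kappa,1,\ldots,1),\qquad\mathbf q=[-1,1,\ldots,1]^{\mathsf T},\qquad\mathbf v=-(\mathbf I-\mathbf W+\eta\mathbf A)\mathbf q.$$

Consider $f(\mathbf x)=\mathbf x^{\mathsf T}\mathbf A\mathbf x/2+\mathbf v^{\mathsf T}\mathbf x$. Since $\mathbf 1^{\mathsf T}\mathbf A\mathbf q=0$, we have $\mathbf 1^{\mathsf T}\mathbf v=0$, so $\mathbf x_*=\mathbf 0$. Substitution in (12) gives $\hat{\mathbf x}=\eta\mathbf q$. As $\eta\to0$, $\|\mathbf u\|^2\to\|\mathbf q\|^2-(\mathbf 1^{\mathsf T}\mathbf q)^2/N=4\kappa/N$. Hence

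$$\frac{\|\hat{\mathbf x}-\mathbf x_*\|}{\eta\|\mathbf u\|}\to\frac{\kappa+1}{2\sqrt\kappa}>\frac{\sqrt\kappa}{2}.$$

### B. Time-Varying Step Size

The analysis of step size schedules in [1] uses its Appendix A once more, to bound the drift of the fixed point. The argument of Section III-E covers this too.

Let $T=1$, and let $\hat{\mathbf x},\hat{\mathbf x}'$ be the fixed points for admissible step sizes $\eta,\eta'$ with $\max\{\eta,\eta'\}L\sqrt\kappa\Lambda\le1$. Subtracting the two fixed point equations gives (12) with $\mathbf d=\hat{\mathbf x}-\hat{\mathbf x}'$, with $\mathbf b=\nabla f(\hat{\mathbf x})-\nabla f(\hat{\mathbf x}')$, and with $\mathbf v$ replaced by $(1-\eta'/\eta)\nabla f(\hat{\mathbf x}')$. This last vector is orthogonal to $\mathbf 1$ by the fixed point equation for $\hat{\mathbf x}'$. The same steps then give

$$\|\hat{\mathbf x}-\hat{\mathbf x}'\|\le|\eta-\eta'|\sqrt\kappa\,\Lambda\|\nabla f(\hat{\mathbf x}')\|\overset{(a)}{\le}2|\eta-\eta'|\sqrt\kappa\,\Lambda\|\nabla f(\mathbf x_*)\|,$$

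where (a) follows from smoothness and (13). This is the drift bound of [1], with $\sqrt\kappa$ in place of $\kappa$.

### C. Vector-Valued Parameters and Bipartite Topologies

For $f_n:\mathbb R^p\to\mathbb R$, stack the agents' vectors and replace $\mathbf W,\mathbf Z,\mathbf G,\mathbf 1$ by their Kronecker products with $\mathbf I_p$. The proofs are unchanged, since Section II holds in any dimension.

For diffusion, the proofs use only $\lambda_N\ge-1$, so they also cover bipartite topologies.

## VI. Concluding Remarks

The distance from the fixed point of DGD or diffusion to the optimum can be bounded without solving or expanding a linearized system. With one local update, it suffices to pair the fixed point equation with the gradient difference. With several, freezing the gradients gives a cycle that satisfies each step up to $\mathcal O(\eta^2)$, and contraction turns this into an $\mathcal O(\eta)$ distance. As in [1], the objectives must be strongly convex and smooth, and the weight matrix symmetric.
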